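# How Many Stages Does Cross Entropy Need to Be Robust to Label Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor cross entropy truncates the series of the cross entropy loss in order to resist label noise. We ask whether richer features and a few rounds of label correction would let the original loss do as well. A cross entropy fit on fixed features reads the labels through a single vector, however long it is trained. We call one such reading a stage, and determine what $r$ stages can achieve. For halfspaces under the Gaussian distribution in $\mathbb R^d$, with instance-dependent noise of rate at most $\eta\le 1/4$, the precision necessary and sufficient for a small error $\varepsilon$ is $d^{\Theta(\eta\varepsilon^{-1/r})}$. The lower bound allows arbitrary features, optimizers and relabeling rules, chosen anew after every stage. Hence no bounded number of cross entropy fits is robust at polynomial precision, and $\Omega(\log(1/\varepsilon))$ stages are needed. Taylor cross entropy of any finite order attains this number on the raw inputs.

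## 1 Introduction

Training labels are often wrong, and the chance of a mistake usually depends on the example. One response is to replace Categorical Cross Entropy (CCE) by a bounded loss [Ghosh *et al.*, 2017; Zhang and Sabuncu, 2018]. Another is to keep CCE and improve what surrounds it, by using stronger features, correcting the targets, or refitting on labels revised by an earlier model.

Feng *et al.* [2020] asked whether CCE can be robust to label noise. They obtained a bounded loss, Taylor Cross Entropy (TCE), by keeping $t$ terms of the series $-\log p=\sum_{i\ge1}(1-p)^i/i$. Their analysis leaves open whether the truncation is needed. Over all measurable functions, the minimizer of CCE already gives the Bayes classifier. The question is therefore what robustness costs when the loss is left intact.

The series suggests how to measure this cost. In binary classification with predicted probability $p$, the observed label enters the gradient of TCE with a coefficient proportional to
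$$1-p^{t+1}-(1-p)^{t+1}.$$
For finite $t$ this is a window around the current decision boundary, so each step reads the labels in a new place. For CCE the coefficient is constant. On fixed features, every step of CCE reads the same statistic of the labels. We call one reading a *stage*.

We study halfspaces under Gaussian inputs, with each label flipped with an unknown probability $\eta(x)\le\eta$. Our main result is that reaching error $\varepsilon$ in $r$ stages requires the statistics to be known to precision
$$d^{\,\Theta(\eta\,\varepsilon^{-1/r})},$$
and that this precision suffices. Corollary 1 gives the exact range. The contributions are as follows.

- We prove the lower bound for every $r$-stage learner (Theorem 2). It covers CCE on every kernel, with arbitrary relabeling and changes of representation between fits.
- We match the exponent, in its dependence on $r$, $\varepsilon$ and $\eta$ together (Theorem 3).
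- We show that $O(\log(1/\varepsilon))$ gradient steps on TCE suffice at polynomial precision (Theorem 4). For fixed $\eta$, no loss or architecture improves this number by more than a constant factor.

## 2 Related Work

**Losses and label noise.** Convex potentials can fail under uniform noise on specially constructed inputs [Long and Servedio, 2010]. Closest to our question, Awasthi *et al.* [2015] show that averaging and hinge loss minimization over linear functions are inconsistent under bounded noise, even for uniformly distributed inputs. These results fix the representation and concern one fit. The fact that logistic loss sees the labels only through a mean vector is the loss factorization of Patrini *et al.* [2016]; see also [Lemire Paquin *et al.*, 2026].

**Halfspaces with bounded noise.** Our noise model is that of Massart and Nédélec [2006]. Efficient algorithms either localize around the boundary in logarithmically many phases [Awasthi *et al.*, 2015; Yan and Zhang, 2017] or optimize a non-convex loss [Diakonikolas *et al.*, 2020]. Theorem 4 adapts these ideas to TCE. Known superpolynomial lower bounds under Gaussian inputs require a strongly biased halfspace or $\eta=1/2$ [Diakonikolas *et al.*, 2022], or adversarial labels [Diakonikolas *et al.*, 2021]. We treat the case that is solvable in polynomial time, and show that its phases cannot be removed.

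**Adaptivity.** A stage is a round of label-dependent statistical queries [Kearns, 1998]. Exponential lower bounds for one round are known for halfspaces when the input distribution is chosen adversarially [Daniely and Feldman, 2019; Dagan and Feldman, 2020]. We know of no earlier trade-off between rounds and precision for bounded noise. Our proof borrows two devices: hiding a moment-matched function in a random subspace [Diakonikolas *et al.*, 2017; 2021], and revealing one direction per round [Nemirovski, 1994]. The new ingredient is Lemma 3, which nests arbitrarily many hidden functions without increasing the noise rate.

## 3 The Stage Complexity of Learning with Label Noise

We first define stages and count them for CCE and TCE. We then prove the lower bound, followed by the two upper bounds.

### 3.1 Preliminaries

Let $x\sim N(0,I_d)$ with $d\ge2$. The clean label is $y=\operatorname{sign}(w\cdot x)$ for an unknown unit vector $w$, with $\operatorname{sign}(0)=1$. The observed label $\tilde y$ equals $-y$ with probability $\eta(x)\le\eta$ and equals $y$ otherwise. Throughout, $0<\eta<1/2$ and $\beta=1-2\eta$.

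The noise is described by $m(x)=\mathbb E[\tilde y\mid x]$. We call $m$ *admissible for $w$* if
$$\beta\le m(x)\operatorname{sign}(w\cdot x)\le1\quad\text{for all }x.$$
The error of a classifier is its probability of disagreeing with $y$. Two halfspaces at angle $\vartheta$ disagree with probability $\vartheta/\pi$.

**Definition 1.** In a *stage* with tolerance $\tau$, the learner chooses a measurable map $\Psi$ from $\mathbb R^d$ to a separable Hilbert space, with $\mathbb E\|\Psi(x)\|^2\le1$. It receives a vector within distance $\tau$ of $\mathbb E[\tilde y\Psi(x)]$. An *$r$-stage learner* performs $r$ stages in sequence and outputs any classifier. It knows the input distribution, and may use randomness and unlimited computation. It *learns to error $\varepsilon$* if, for every $w$, every admissible $m$ and all valid answers, its error is at most $\varepsilon$ with probability at least $2/3$.

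We call $1/\tau$ the *precision*. An average over $n$ examples has root mean square error at most $n^{-1/2}$, so $\tau^{-2}$ plays the role of a sample size. A round of $M$ ordinary statistical queries with tolerance $\tau_0$ can be answered by one stage with $\tau=\tau_0/\sqrt M$.

Under uniform or class-conditional noise, $\mathbb E[\tilde yx]$ is a positive multiple of $w$. One stage at polynomial precision then suffices, so the difficulty below comes from instance dependence.

We write $\|P\|_s$ for Gaussian $L^s$ norms. Gaussian hypercontractivity [Janson, 1997] states that $\|P\|_4\le3^{N/2}\|P\|_2$ for a polynomial of degree at most $N$ in any number of variables. Together with Hölder's inequality $\|P\|_2^3\le\|P\|_1\|P\|_4^2$, it gives
$$\|P\|_2\le3^N\|P\|_1.\tag{1}$$

### 3.2 Stages of Cross Entropy and Its Truncations

Let $\sigma(f)=1/(1+e^{-f})$ and $C_t=\sum_{i=1}^t1/i$. The TCE loss of a logit $f$ is $\ell_t(\tilde yf)$, where
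$$\ell_t(f)=\sum_{i=1}^t\frac{(1-\sigma(f))^i}{i}.$$
CCE is the case $t=\infty$, and $\ell_\infty(\tilde yf)=\log(2\cosh(f/2))-\tilde yf/2$.

A *CCE fit* consists of features $\Phi$, weights $\omega(x)\ge0$, real targets $T(x,\tilde y)$ and a label-free regularizer $\Omega$. For $f_\theta=\langle\theta,\Phi\rangle$, its objective is
$$J(\theta)=\mathbb E\Big[\omega(x)\Big(\log\big(2\cosh\tfrac{f_\theta(x)}2\big)-\tfrac12T(x,\tilde y)f_\theta(x)\Big)\Big]+\Omega(\theta).\tag{2}$$
Plain training has $\omega=1$ and $T=\tilde y$. Other choices of $T$ give label smoothing, backward loss correction [Natarajan *et al.*, 2013], and relabeling by an earlier model.

**Theorem 1.** *Put $p=\sigma(f)$ and $a_t(f)=1-p^{t+1}-(1-p)^{t+1}$.*

1. *The derivative $-\partial_f\ell_t(\tilde yf)$ equals $\frac12\tilde y\,a_t(f)$ plus a function of $f$ alone.*
2. *Write $T=T_0(x)+\tilde yT_1(x)$. The whole function $J$ depends on the labels only through $\mathbb E[\tilde y\,\omega T_1\Phi]$.*
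3. *For finite $t$, we have $\int a_t(f)\,df=2C_t$ and $\int|f|\,a_t(f)\,df\le5C_t^2$.*

*Proof.* 1) Summing a geometric series gives $g(f):=-\ell_t'(f)=(1-p)-(1-p)^{t+1}$. Now
$$\tilde y\,g(\tilde yf)=\tfrac12\tilde y\,[g(f)+g(-f)]+\tfrac12[g(f)-g(-f)],$$
and the first bracket is $a_t(f)$.

2) The only term of (2) containing $\tilde y$ is $-\frac12\langle\theta,\mathbb E[\tilde y\,\omega T_1\Phi]\rangle$.

3) The first identity follows from $\int g=\ell_t(-\infty)-\ell_t(\infty)=C_t$. Also $a_t(f)\le\min\{1,(t+1)e^{-|f|}\}$. With $L=\log(t+1)\le C_t$, the second integral is at most $L^2+2L+2\le5C_t^2$. □

Scale $J$ so that $\mathbb E\|\omega T_1\Phi\|^2\le1$. By part 2, one stage then supplies the gradient of $J$ at every $\theta$ to within $\tau/2$. **A complete CCE fit therefore costs one stage**, whatever the optimizer and the number of steps. A single gradient evaluation of any loss on any model also costs one stage, because every function of $\tilde y\in\{\pm1\}$ is affine in $\tilde y$.

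### 3.3 Theoretical Analysis

We construct a sequence of noisy halfspaces, each a slight rotation of the previous one. The noise conceals each rotation from low-degree polynomials. Fix an even integer $D\ge2$ and set
$$\delta=\frac{\eta}{300D},\qquad \alpha=45D\delta=0.15\,\eta,\qquad \varphi(b)=\frac1{1+b^2/(6D)}.$$
Below, $z,z',z_1,z_2,\dots$ are independent standard normal variables with density $\gamma$.

**Lemma 1.** *Let $P$ be a univariate polynomial of degree at most $N$, where $N\ge1$. Then*
$$\mathbb E\big[z^2|P(z)|\big]\le6N\|P\|_1,\qquad \sup_z|P(z)|\gamma(z)\le\sqrt{2N+1}\,\|P\|_1.$$

*Proof.* We have $\mathbb Ez^{4N}=(4N-1)!!\le(2N)^{2N}$. By Cauchy–Schwarz and (1), $\mathbb E[z^{2N}|P|]\le(6N)^N\|P\|_1$. Hölder's inequality for the measure $|P|\gamma$ gives the first claim.

The function $F=P\gamma$ lies in the span of the first $N+1$ Hermite functions. These are eigenfunctions of $-\partial_z^2+z^2$ with eigenvalues at most $2N+1$. Hence $\int(F')^2\le(2N+1)\int F^2$, and
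$$\sup F^2\le\int|FF'|\le\sqrt{2N+1}\int F^2\le\sqrt{2N+1}\,\sup|F|\int|F|.$$
This gives the second claim. □

The next lemma says that a polynomial has little mass near a given boundary, and less still when the boundary is far from the origin.

**Lemma 2.** *Fix $b\in\mathbb R$ and put $b'=(b+z)/\delta$. For every polynomial $P(z,z')$ of degree less than $D$,*
$$\mathbb E\big[|P|\,\varphi(b')\big]\le\alpha\varphi(b)\|P\|_1,\qquad \mathbb E\big[|P|\,\mathbf 1_{\{|b'|\le|z'|\}}\big]\le2\alpha\varphi(b)\|P\|_1.\tag{3}$$

*Proof.* Since $b^2\le2\delta^2b'^2+2z^2$,
$$\frac{\varphi(b')}{\varphi(b)}\le\Big(1+\frac{z^2}{3D}\Big)\varphi(b')+2\delta^2.$$
First let $P$ depend only on $z$. The polynomial $P\cdot(1+z^2/(3D))$ has degree at most $D+1$. By Lemma 1, its $L^1$ norm is at most $3\|P\|_1$. Also $\int\varphi(b')\,dz=\pi\delta\sqrt{6D}$. The second part of Lemma 1 yields
$$\frac{\mathbb E[|P|\varphi(b')]}{\varphi(b)}\le\Big(3\pi\delta\sqrt{6D(2D+3)}+2\delta^2\Big)\|P\|_1\le45D\delta\,\|P\|_1,$$
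where we used $6D(2D+3)\le21D^2$. Applying this for each fixed $z'$ proves the first inequality in (3).

For the second, note that $\mathbf 1_{\{|b'|\le|z'|\}}\le\varphi(b')\big(1+z'^2/(6D)\big)$. The univariate inequality, again for each fixed $z'$, bounds the expectation by
$$\alpha\varphi(b)\,\mathbb E\big[|P|\big(1+z'^2/(6D)\big)\big].$$
By Lemma 1 in the variable $z'$, this is at most $2\alpha\varphi(b)\|P\|_1$. □

Concealing one rotation uses part of the allowed noise, and repeating the operation would normally exhaust it. We avoid this by keeping a reserve of size $\eta\varphi(b)$ and restoring it at each level, in the region where the next level needs it.

**Lemma 3.** *Let $y_j=\operatorname{sign}\big(\sum_{i\le j}\delta^{i-1}z_i\big)$. There are measurable functions $m_j(z_1,\dots,z_j)$, for all $j\ge1$, such that:*

1. *$\beta\le m_jy_j\le1$ everywhere;*
2. *for every fixed $z_1,\dots,z_{j-1}$, the function $m_{j+1}-m_j$ is orthogonal to all polynomials in $(z_j,z_{j+1})$ of degree less than $D$.*

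*Proof.* Set $b_1=0$ and $b_{j+1}=(b_j+z_j)/\delta$. Then $b_j$ depends only on $z_1,\dots,z_{j-1}$, and
$$y_j=\operatorname{sign}(b_j+z_j)=\operatorname{sign}(b_{j+1}).$$
We construct $m_j=(1-\eta)y_j+e_j$ subject to
$$|e_j|\le\eta\,(1-\varphi(b_j)),\tag{4}$$
which implies part 1. Start with $e_1=0$.

Suppose $e_j$ is given, and fix $z_1,\dots,z_{j-1}$. Write $b=b_j$ and $b'=b_{j+1}$, and take expectations over $(z_j,z_{j+1})$. Define
$$\zeta=\varphi(b')\,e_j-(1-\eta)(y_{j+1}-y_j).$$
The labels $y_j$ and $y_{j+1}$ can differ only if $|b'|\le|z_{j+1}|$. Hence, by (3), every polynomial $Q$ of degree less than $D$ satisfies
$$\mathbb E|\zeta Q|\le(\eta+4)\,\alpha\varphi(b)\|Q\|_1,\qquad \mathbb E\big[(1-\varphi(b'))|Q|\big]\ge(1-\alpha)\|Q\|_1.$$

On this finite-dimensional space of polynomials, consider
$$F(Q)=\eta\varphi(b)\,\mathbb E\Big[(1-\varphi(b'))\sqrt{1+Q^2}\Big]-\mathbb E[\zeta Q].$$
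The function $F$ is differentiable and strictly convex. Moreover,
$$F(Q)\ge\varphi(b)\big(\eta(1-\alpha)-4.5\alpha\big)\|Q\|_1\ge\tfrac14\eta\varphi(b)\|Q\|_1.$$
So $F$ has a unique minimizer $Q_*$. It depends measurably on $z_1,\dots,z_{j-1}$, because $F$ is measurable in these variables and continuous in $Q$. Put
$$c=\eta\varphi(b)\frac{Q_*}{\sqrt{1+Q_*^2}},\qquad e_{j+1}=(1-\varphi(b'))(e_j+c).$$
Since $|c|\le\eta\varphi(b)$, inequality (4) gives $|e_j+c|\le\eta$. Thus (4) holds for $j+1$.

Finally,
$$m_{j+1}-m_j=(1-\varphi(b'))\,c-\zeta.$$
The equation $\nabla F(Q_*)=0$ says exactly that this function is orthogonal to the polynomials of degree less than $D$. □

A function with vanishing low moments, placed in a random plane, is almost invisible to any fixed feature map.

**Lemma 4.** *Let $h\in L^2(N(0,I_2))$ be orthogonal to all polynomials of degree less than $D$. Let $x\sim N(0,I_{d'})$ with $d'\ge2$, and let the columns of $U\in\mathbb R^{d'\times2}$ be a uniformly random orthonormal pair. For every square-integrable Hilbert-valued $\Psi$,*
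$$\mathbb E_U\big\|\mathbb E_x[h(U^\top x)\Psi(x)]\big\|^2\le(2D/d')^{D/2}\,\|h\|_2^2\;\mathbb E\|\Psi\|^2.$$

*Proof.* Write $h_U(x)=h(U^\top x)$. For two pairs $U,V$, rotate the coordinates in each plane so that $U^\top V$ is diagonal. Rotations preserve degree, so the Hermite expansion gives
$$|\langle h_U,h_V\rangle|\le\|U^\top V\|_{\rm op}^D\,\|h\|_2^2.$$
For fixed $U$ and random $V$, each of the four entries of $U^\top V$ has $D$-th moment at most $(D-1)!!/d'^{D/2}\le(D/(2d'))^{D/2}$. Bounding the operator norm by the Frobenius norm and using convexity,
$$\mathbb E_V|\langle h_U,h_V\rangle|\le B:=(2D/d')^{D/2}\|h\|_2^2.$$

For scalar $\Psi$, let $c_U=\langle h_U,\Psi\rangle$. From $|c_Uc_V|\le(c_U^2+c_V^2)/2$ we get $\|\mathbb E_U[c_Uh_U]\|_2^2\le B\,\mathbb Ec_U^2$. Therefore
$$\mathbb Ec_U^2=\langle\Psi,\mathbb E_U[c_Uh_U]\rangle\le\|\Psi\|_2\sqrt{B\,\mathbb Ec_U^2},$$
so $\mathbb Ec_U^2\le B\|\Psi\|_2^2$. Summing over coordinates proves the general case. □

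**Theorem 2.** *Let $r\ge1$ and $d\ge2r$, let $D\ge2$ be even, and suppose that*
$$\tau\ge20r^2(4D/d)^{D/4}.$$
*For every $r$-stage learner there are a halfspace and an admissible noise function on which, with probability at least $2/5$, its error exceeds*
$$\frac14\Big(\frac{\eta}{300D}\Big)^r.$$
*This holds under each of the following ways of answering a stage.*

- *(a) The answer is a suitably chosen vector within distance $\tau$ of the true mean.*
- *(b) The answer is the true mean, or the average over $n\ge100r^2/\tau^2$ fresh examples, with independent $N(0,\tau^2)$ noise added to each coordinate.*

*Proof.* Draw a uniformly random orthonormal frame $u_1,\dots,u_{r+1}$. Set $z_i=u_i\cdot x$, and regard the functions of Lemma 3 as functions of $x$. The instance is
$$w\propto\sum_{i=1}^{r+1}\delta^{i-1}u_i,\qquad m=m_{r+1}.$$
It is admissible by Lemma 3.

Consider an *ideal run*, in which the $j$-th query $\Psi_j$ is answered by $\mathbb E[m_j\Psi_j]$. In case (b), add independent Gaussian noise to this answer and count the noise as part of the learner's randomness. The $j$-th answer involves only $u_1,\dots,u_j$. By induction, $\Psi_j$ is determined by that randomness and $u_1,\dots,u_{j-1}$. The output is determined by the randomness and $u_1,\dots,u_r$.

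*The ideal run fails.* Condition on the randomness and $u_1,\dots,u_r$. The vector $u_{r+1}$ is still symmetrically distributed. The two targets given by $\pm u_{r+1}$ disagree with probability at least
$$\tfrac2\pi\arctan\big(\delta^r\sqrt{1-\delta^2}\big)>\delta^r/2.$$
Every classifier has error greater than $\delta^r/4$ on at least one of them. So the ideal run has error greater than $\delta^r/4$ with probability at least $1/2$.

*The ideal answers are accurate.* Fix $j\le l\le r$. Condition on the randomness and $u_1,\dots,u_{l-1}$, which fixes $\Psi_j$. The pair $(u_l,u_{l+1})$ is uniform in a subspace of dimension $d-l+1\ge d/2$.

For each fixed $z_1,\dots,z_{l-1}$, the function $m_{l+1}-m_l$ is bounded by $2$ and satisfies the hypothesis of Lemma 4. Apply that lemma in the subspace, and then Jensen's inequality in $z_1,\dots,z_{l-1}$. This gives
$$\mathbb E\,\big\|\mathbb E_x[(m_{l+1}-m_l)\Psi_j]\big\|^2\le4(4D/d)^{D/2}.$$
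Let $\Lambda=\sum_{j=1}^r\|\mathbb E_x[(m-m_j)\Psi_j]\|$, computed along the ideal run. Telescoping over $l$,
$$\mathbb E\Lambda\le r(r+1)(4D/d)^{D/4}\le\tau/10.\tag{5}$$

*The real run follows the ideal run.* In case (a), return the ideal answer whenever it is valid, and the true mean otherwise. By (5) and Markov's inequality, the runs coincide with probability at least $9/10$.

In case (b), two Gaussian answers whose means differ by $v$ have total variation distance at most $\|v\|/(2\tau)$. Sampling moves each mean by at most $n^{-1/2}$ in expectation. Coupling the answers one stage at a time, the runs differ with probability at most
$$\frac{\mathbb E\Lambda+r/\sqrt n}{2\tau}\le\frac1{10}.$$

In both cases the real run fails with probability at least $1/2-1/10$, averaged over the frame. Some fixed frame does at least as well. □

### 3.4 Matching Upper Bounds

The exponent in Theorem 2 can be attained with reweighted polynomial features. The reweighting is the Gaussian localization of Diakonikolas *et al.* [2018].

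**Theorem 3.** *Let $r\ge1$, $0<\varepsilon<1$ and $q=\lceil208\,\eta\,\varepsilon^{-1/r}/\beta\rceil$. Some $r$-stage learner learns to error $\varepsilon$ with tolerance*
$$\tau=\frac{\beta\,\varepsilon^{3/2}}{240\,(18d)^q}.$$

*Proof.* Put $\rho=\varepsilon^{1/r}/8$ and $N=2q-1$.

*Low moments identify the direction.* Let $m,m'$ be admissible for vectors $w,w'$ at angle $\psi\ge\rho$. In a plane containing both vectors, choose coordinates $(x_1,x_2)$ with polar angle $\vartheta$ so that the sector $\{w\cdot x>0>w'\cdot x\}$ is $\{|\vartheta|<\psi/2\}$. Consider the homogeneous polynomial of degree $N$
$$P=x_1\Big(\frac{\operatorname{Im}(x_1+ix_2)^q}{x_2}\Big)^2.$$
Where the halfspaces disagree, $P\,(m-m')\ge2\beta|P|$. Elsewhere $|m-m'|\le2\eta$. Let $I$ and $O$ be the Gaussian integrals of $|P|$ over these two regions. Up to a common factor, they are the integrals of $\cos\vartheta\,(\sin q\vartheta/\sin\vartheta)^2$ over $[0,\psi/2]$ and $[\psi/2,\pi/2]$.

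On $[0,\pi/(2q)]$ we have $\sin q\vartheta/\sin\vartheta\ge2q/\pi$. If $\rho\ge\pi/q$, the first integral is at least $4q/\pi^2$ and the second is at most $1/\sin(\rho/2)\le\pi/\rho$. Otherwise the first is at least $4q^2\rho/\pi^3$, and the second is at most the Fejér integral $q\pi/2$. In both cases $I/O\ge q\rho/13$.

Our choice of $q$ therefore gives $\beta I\ge2\eta O$. Using (1),
$$\mathbb E[P(m-m')]\ge\beta I\ge\frac{\beta\rho}{14}\|P\|_1\ge\frac{\beta\rho}{14}\,3^{-N}\|P\|_2.$$
Let $H(x)$ list the orthonormal Hermite polynomials of degree at most $N$. There are $M\le(d+1)^N$ of them. We have shown that $\|\mathbb E[(m-m')H]\|\ge\beta\rho\,3^{-N}/14$. So, given $\mathbb E[mH]$ to within $\beta\rho\,3^{-N}/30$, every direction consistent with the answer is within angle $\rho$ of $w$.

*Each stage gains a factor $\varepsilon^{1/r}$.* The first stage uses $\Psi=H/\sqrt M$. It finds a direction whose angle to $w$ is acute, with tangent at most $8\rho=\varepsilon^{1/r}$.

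Suppose a unit vector $u$ makes an acute angle with $w$ whose tangent is at most $\nu\in[\varepsilon,1]$. Then $w\propto u+\nu v$ with $v\perp u$ and $\|v\|\le1$. Let $A=I_d-(1-\nu)uu^\top$, and let $\omega\le1/\nu$ be the density of $N(0,A^2)$ relative to $N(0,I_d)$. The map
$$\Psi(x)=\sqrt{\nu/M}\;\omega(x)\,H(A^{-1}x)$$
is a valid query, and $\mathbb E[\tilde y\Psi]=\sqrt{\nu/M}\;\mathbb E[m(Ax)H(x)]$. The function $m(Ax)$ is admissible for the direction of $Aw\propto u+v$. Since $\tau\sqrt{M/\nu}\le\beta\rho\,3^{-N}/30$, we recover this direction to within angle $\rho$.

The true and recovered directions both lie within angle $\pi/3$ of $u$. Central projection from this cap onto $u+u^\perp$ is $4$-Lipschitz, so we obtain $\hat v$ with $\|\hat v-v\|\le4\rho$. The angle between $u+\nu\hat v$ and $w$ is acute, with sine at most $4\rho\nu\le1/2$. Its tangent is at most $8\rho\nu=\varepsilon^{1/r}\nu$. After $r$ stages the tangent, and hence the error, is at most $\varepsilon$. □

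TCE carries out such a localization through its own gradient, with no additional features.

**Theorem 4.** *Let $t\ge1$ be finite and $0<\varepsilon<1$. Gradient steps on TCE for the model $f_\theta(x)=\theta\cdot x$, taken along spheres of increasing radius, learn to error $\varepsilon$ in at most $1+\lceil32\beta^{-2}\log(1/\varepsilon)\rceil$ stages, with tolerance*
$$\tau=\frac{(\beta\varepsilon)^{3/2}}{40\sqrt{C_td}}.$$

*Proof.* The negative gradient at $\theta=0$ is a positive multiple of $\mathbb E[\tilde yx]$, and $w\cdot\mathbb E[\tilde yx]\ge\beta\sqrt{2/\pi}$. Querying $x/\sqrt d$ and normalizing therefore gives a unit vector $u$ with $\|u-w\|\le\sqrt2$.

Suppose $s:=\|u-w\|\le\Delta$, where $2\varepsilon<\Delta\le\sqrt2$. Put $R=24C_t/(\beta\Delta)$, $Z=\mathbb Ea_t(Rz)$ and $x_\perp=x-(u\cdot x)u$. At $\theta=Ru$, the label-free part of the gradient is parallel to $u$. By Theorem 1, the negative gradient along the sphere is $ZG/2$, where
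$$G=Z^{-1}\,\mathbb E[\tilde y\,a_t(Ru\cdot x)\,x_\perp].$$
Independence of $u\cdot x$ and $x_\perp$ gives $\|G\|\le\sqrt{2/\pi}$. Admissibility gives
$$G\cdot w\ge Z^{-1}\,\mathbb E\big[a_t(Ru\cdot x)\big(\beta|w\cdot x|-|u\cdot x|\big)\big].$$

Conditionally on $u\cdot x$, the mean of $|w\cdot x|$ is at least $\sqrt{2/\pi}\,\sin\angle(u,w)\ge s/2$. Since $\gamma(z)$ decreases in $|z|$, removing the Gaussian weight can only increase the weighted mean of $|z|$. So part 3 of Theorem 1 gives $Z^{-1}\mathbb E[a_t(Rz)|z|]\le3C_t/R$. Thus
$$G\cdot w\ge\beta s/2-\beta\Delta/8.$$

Next, $a_t\ge a_1\ge0.39$ on $[-1,1]$, so $Z\ge1/(6R)\ge\beta\varepsilon/(72C_t)$. Query $a_t(Ru\cdot x)\,x_\perp/\sqrt{Zd}$, rescale the answer and project it onto $u^\perp$. The result $\hat G$ satisfies
$$\|\hat G-G\|\le\tau\sqrt{d/Z}\le\beta\Delta/8,$$
and in particular $\|\hat G\|\le1$.

Let $u'$ be the normalization of $u+(\beta\Delta/4)\hat G$. This normalization is the projection onto the unit ball, so
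$$\|u'-w\|^2\le s^2-\tfrac14\beta^2\Delta s+\tfrac3{16}\beta^2\Delta^2\le\big(1-\tfrac1{16}\beta^2\big)\Delta^2.$$
The last inequality holds at $s=0$ and $s=\Delta$, and hence between them by convexity. Replace $\Delta$ by $\Delta\sqrt{1-\beta^2/16}$ and repeat until $\Delta\le2\varepsilon$. The error is then at most $\Delta/2\le\varepsilon$, and the number of stages is as stated. □

## 4 Consequences

### 4.1 The Trade-off

Let $\tau_r$ be the supremum of the tolerances at which some $r$-stage learner learns to error $\varepsilon$.

**Corollary 1.**

1. *Fix $r$, $\varepsilon$ and $\eta\le1/4$ with $K:=\eta\varepsilon^{-1/r}\ge2400$. As $d\to\infty$,*
$$d^{K/9600-o(1)}\le1/\tau_r\le d^{417K+o(1)}.$$
2. *Fix $\eta$ and $A\ge2$. For small $\varepsilon$ and $d\ge1/\varepsilon$, the least number of stages that learns to error $\varepsilon$ at precision $(d/\varepsilon)^A$ is $\Theta_{\eta,A}(\log(1/\varepsilon))$.*
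3. *For fixed $r$, learning to error $\frac14(\eta/(19d))^r$ requires precision $2^{\Omega(d)}$.*

*Proof.* 1) Apply Theorem 2 with the largest even $D\le K/1200$. Then $D\ge K/2400$ and $\frac14(\eta/(300D))^r\ge\varepsilon$. The upper bound is Theorem 3.

2) Fix an even $D>8A+8$. If $r\le\log(1/\varepsilon)$ and $\varepsilon$ is small, the hypotheses of Theorem 2 hold. Success then forces $r\ge\log(1/(4\varepsilon))/\log(300D/\eta)$. Theorem 4 gives the upper bound.

3) Apply Theorem 2 with the largest even $D\le d/16$. □

| Method | Stages | Precision for error $\varepsilon$ |
|---|---|---|
| CCE on any fixed features or kernel | $1$ | $d^{\Omega(\eta/\varepsilon)}$ |
| Fit CCE, relabel with the fitted model, and refit | $2$ | $d^{\Omega(\eta/\sqrt\varepsilon)}$ |
| One gradient step on a network, then CCE on its last layer | $2$ | $d^{\Omega(\eta/\sqrt\varepsilon)}$ |
| Any $r$ successive CCE fits | $r$ | $d^{\Omega(\eta\varepsilon^{-1/r})}$ |
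| TCE of fixed order on the raw inputs | $O(\log(1/\varepsilon))$ | $O(\sqrt d\,\varepsilon^{-3/2})$ |

Table 1: Cost of robustness for fixed $\eta$, small $\varepsilon$ and large $d$. The first four rows are lower bounds.

### 4.2 Exact Minimizers

The obstruction is also visible in the exact solution of a CCE fit, with no perturbed answers.

**Corollary 2.** *Let $\mathbb E\|\Phi\|^2\le1$ and $\lambda>0$, and let $D\ge2$ be even. There are a halfspace and an admissible noise function for which the minimizer $\theta$ of $\mathbb E\,\ell_\infty(\tilde yf_\theta(x))+\frac\lambda2\|\theta\|^2$ satisfies*
$$\Pr\Big[y\,f_\theta(x)\le\frac{10}{\lambda}\Big(\frac{4D}d\Big)^{D/4}\|\Phi(x)\|\Big]>\frac{\eta}{1200D}.$$

*Proof.* Follow the proof of Theorem 2 with $r=1$, $\Psi_1=\Phi$ and $\tau=20(4D/d)^{D/4}$. Let $\theta_0$ be the minimizer computed from the ideal answer. For some frame, $\Lambda\le\tau$ and $\theta_0$ has error greater than $\delta/4$. Strong convexity gives $\|\theta-\theta_0\|\le\tau/(2\lambda)$. The displayed event therefore contains every point misclassified by $\theta_0$. □

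Suppose the features are bounded and $\lambda$ is at least inverse polynomial in $d$. Then a constant fraction of the inputs is misclassified or has a logit tending to zero as $d$ grows.

### 4.3 Scope

Theorem 2 is a bound on precision. Some restriction of this kind is unavoidable for arbitrary features and post-processing, since an exact empirical average can encode the whole sample.

A fit counts as one stage when its features are fixed and its weights $\omega$ do not depend on the example's own label. Its targets may depend on that label arbitrarily. For end-to-end training, and for label-dependent weights such as small-loss selection, we count each gradient step as a stage. The theorem then bounds the number of steps.

Theorem 3 does not bound the time needed to decode the moments. The procedure of Theorem 4 runs in polynomial time.

## 5 Conclusion

On fixed features, cross entropy reads the labels once, whereas each of its Taylor truncations reads them again near every new boundary. Under bounded instance-dependent noise, $r$ readings require precision $d^{\Theta(\eta\varepsilon^{-1/r})}$, even for Gaussian halfspaces. No choice of features and no bounded number of label corrections removes this cost, while any finite truncation reaches polynomial precision in the optimal order of stages. The optimal number of stages as $\eta$ approaches $1/2$ remains open.
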